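\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ETO}{R^{\mathrm{ETO}}}

\title{Two-Sided Regret Bounds and Near-Optimal Experimental Design\\ for Estimate-then-Optimize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experiments are often run to estimate the parameters of an optimization problem. The best experiment minimizes the expected regret of the resulting decision. This regret is a nonconvex function of the design, so it is usually replaced by a large-sample approximation or minimized heuristically. We show that it is within a constant factor of an explicit convex function. For any log-concave prior, any natural exponential family of observations, and any square-integrable map from parameters to optimal decisions, the Bayes squared error of the decision lies between $K$ and $\frac32K$, where $K$ is the bias-optimized Cram\'er--Rao bound. This holds for every sample size and dimension, and both constants are sharp. We then show that $K$ can be minimized using only posterior draws and a black-box solver. When the objective has quadratic growth with condition number $\kappa$, and the budget is large or single observations are weak, the resulting design followed by estimate-then-optimize is within a factor $O(\kappa)$ of the best design followed by the best decision rule. The known trace criterion, in contrast, can lose a factor proportional to the sample size.
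\end{abstract}

\section{Introduction}

Suppose that a decision $x\in\R^d$ should minimize $f(x,\theta)$, and that $n$ observations can be bought to learn about the unknown $\theta\in\R^p$. For instance:
\begin{itemize}
\item a seller divides $n$ customers among trial prices before fixing a price;
\item a health authority divides $n$ contact traces among social groups before allocating tests;
\item a planner divides $n$ travel-time measurements among roads before choosing a route.
\end{itemize}
In estimate-then-optimize, the data are turned into an estimate $\hat\theta$, and a solver returns the decision $x^*(\hat\theta)$ that would be optimal if the estimate were correct. The design question is which observations to buy.

Tan and Frazier \cite{tan} proposed an answer. They bounded the regret by a Taylor expansion and minimized the prior average of the leading term,
\begin{equation}\label{eq:trace}
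\E\,\Tr\big(D\,I^{-1}D^\top\big),\qquad D=\frac{\partial^2f}{\partial x\,\partial\theta}\big(x^*(\theta),\theta\big),
\end{equation}
where $I^{-1}$ is the covariance of the estimate under the design. Their bound is one-sided and has an asymptotic remainder. It therefore does not say whether the chosen design is close to the best one, or how much a fully Bayesian treatment would gain. They also asked when parameters can be left out of the experiment, and whether nonparametric models can be handled.

The obstacle is that $x^*$ is nonlinear. When the budget is small relative to the number of parameters, no linearization of $x^*$ is accurate over the posterior. Observations can then be worthless separately and valuable together, and the regret is not convex in the design.

We show that this nonconvexity is never worth more than a constant factor. The right criterion applies the trace formula to an approximation $u$ of $x^*$ and charges for the approximation:
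\begin{equation}\label{eq:intro}
K=\inf_u\ \E\Big[\|x^*(\theta)-u(\theta)\|^2+\Tr\big(Ju\;I^{-1}Ju^\top\big)\Big].
\end{equation}
Here $Ju$ is the Jacobian of $u$ and $I$ is the Fisher information of the design. Our contributions are as follows.
\begin{enumerate}
\item The function $K$ is convex in the design, and the Bayes squared error for $x^*$ lies in $[K,\frac32K]$ (Theorem~\ref{thm:main}). No smoothness of $x^*$ is needed. The lower bound is classical. The upper bound comes from a sharp reverse Cram\'er--Rao inequality (Theorem~\ref{thm:reverse}).
\item Although $K$ is an infimum over functions of $p$ variables, it equals, to any desired relative accuracy, the mean of a random variable that costs two solver calls (Theorem~\ref{thm:sim}).
\item These facts give a design algorithm with a constant-factor guarantee against the Bayes-optimal design and decision rule (Theorem~\ref{thm:alg}). Its number of solver calls does not depend on $p$ or $d$.
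\end{enumerate}
The estimate we use is a single draw from the posterior. It does not depend on $f$, so estimation and optimization remain separate. As in \cite{tan}, the whole design is chosen before any data are seen.

Section~\ref{sec:rel} discusses earlier work. Section~\ref{sec:bound} states the regret bound, Section~\ref{sec:sim} shows how to evaluate it, and Section~\ref{sec:design} uses it for design. Section~\ref{sec:ex} gives examples and Section~\ref{sec:conc} concludes. Proofs are in the appendix.

\section{Related Work}\label{sec:rel}

Criteria such as \eqref{eq:trace} belong to the large-sample theory of Bayesian design \cite{chaloner,pukelsheim}. Designs that are asymptotically optimal for a downstream decision have been found for linear dynamical systems \cite{wagenmaker} and for constrained policy choice \cite{higbee}. Wan et al.\ \cite{wan} study sequential design for linear objectives. Our guarantee is a constant factor, but it holds for each instance at each budget.

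Finite-sample approximation guarantees are known when the model and the target are linear, so that the design objective is an explicit matrix function \cite{chamon,nikolov,derezinski}. For nonlinear targets, goal-oriented design uses quadratic approximations \cite{neuberger}, bounds on information gain \cite{doumbouya}, or numerical optimization of a simulated objective \cite{zhong,rossa}. To our knowledge, no constant-factor guarantee for the regret was known for general nonlinear targets. That the value of information need not be concave was shown by Radner and Stiglitz \cite{radner} and studied by Frazier and Powell \cite{frazier}.

For $x^*(\theta)=\theta$, the quantity \eqref{eq:intro} is the optimal-bias lower bound of Young and Westerberg \cite{young}. Ben-Haim and Eldar \cite{benhaim} extended it to vector parameters and proved that it is tight in the limits of low and high signal-to-noise ratio. Lemma~\ref{lem:cr} is their argument. We prove that, under log-concavity, the bound is tight within $3/2$ at every signal-to-noise ratio and for every target.

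On the upper side, Poincar\'e inequalities give gradient-based error bounds in dimension reduction \cite{zahm}. Klartag and Ordentlich \cite{klartag} bound the maximal correlation between a log-concave vector and its Gaussian perturbation, from both sides, in terms of the Poincar\'e constant. That comparison concerns the extremal function and Gaussian noise. Ours holds for each function and allows the Fisher information to vary with $\theta$. Applying the Brascamp--Lieb inequality \cite{bl} to each posterior gives our upper bound with $2$ in place of $3/2$. For the sharp constant we use the duality method of H\"ormander, in the form with boundary terms found in \cite{km}. The additional step is to average the resulting vector fields over the data and to control the derivative of the average. Our extremal example is an eigenfunction of the beta-binomial Gibbs sampler \cite{diaconis}.

Acting on a posterior draw goes back to Thompson \cite{thompson}. The smoothing in our algorithm is a standard device \cite{flaxman}, as is rounding a fractional design upward \cite{pukelsheim} or at random.

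\section{Two-Sided Regret Bound for Estimate-then-Optimize}\label{sec:bound}

The parameter $\theta$ is drawn from a prior $\pi$. There are $m$ types of experiment. A \emph{design} $N\in\mathbb Z_+^m$ takes $N_e$ observations of type $e$, independently given $\theta$, and $Y_N$ denotes the data. A decision is then chosen from a set $\mathbb X\subseteq\R^d$. We write $\|\cdot\|$ for the Euclidean norm and $\|h\|_\pi^2=\E\|h(\theta)\|^2$. All functions are measurable.

\begin{assumption}[Log-Concave Prior]\label{as:prior}
The prior has density $e^{-V}$ on an open convex set $\Theta\subseteq\R^p$, where $V:\Theta\to\R$ is convex.
\end{assumption}

\begin{assumption}[Exponential Family Experiments]\label{as:exp}
For $\theta\in\Theta$, an observation of type $e$ has density $\exp(\theta^\top T_e(y)-A_e(\theta))$ with respect to a $\sigma$-finite measure that does not depend on $\theta$.
\end{assumption}

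This includes Gaussian linear, logistic, multinomial logit and Poisson regression. The Fisher information of type $e$ is $I_e(\theta)=\nabla^2A_e(\theta)$. For $w\in\R_+^m$ we put $I_w=\sum_ew_eI_e$, which may be singular.

\begin{assumption}[Quadratic Growth]\label{as:growth}
There are $0<\rho\le\beta$ and a map $x^*:\Theta\to\mathbb X$ with $\|x^*\|_\pi<\infty$ such that, for all $x\in\mathbb X$ and $\theta\in\Theta$,
\[
\tfrac\rho2\|x-x^*(\theta)\|^2\le f(x,\theta)-f(x^*(\theta),\theta)\le\tfrac\beta2\|x-x^*(\theta)\|^2 .
\]
We write $\kappa=\beta/\rho$.
\end{assumption}

The inequalities hold for unconstrained problems that are $\rho$-strongly convex and $\beta$-smooth in $x$. The lower one is required globally, whereas \cite{tan} assumes strong convexity only locally. On the other hand, $f$ need not be convex in $x$ or continuous in $\theta$, and $\mathbb X$ may be discrete.

The regret of a decision $\hat x$ is $\E[f(\hat x,\theta)-f(x^*(\theta),\theta)]$. Let $R^*(N)$ be its infimum over all rules based on $Y_N$. Let $\ETO(N)$ be the regret of $x^*(\hat\theta)$, where $\hat\theta$ is drawn from the posterior. For square-integrable $g$, define
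\[
M_N(g)=\E\big\|g(\theta)-\E[g(\theta)\mid Y_N]\big\|^2 .
\]

For a positive semidefinite matrix $I$, we read $v^\top I^{-1}v$ as $\sup_z(2z^\top v-z^\top Iz)$. This is $+\infty$ when $v$ is outside the range of $I$. Let $\mathcal U$ be the space of $C^1$ maps $u:\Theta\to\R^d$ with $\|u\|_\pi<\infty$, and define
\begin{equation}\label{eq:K}
\En_w(u)=\sum_{j=1}^d\E\big[\nabla u_j(\theta)^\top I_w(\theta)^{-1}\nabla u_j(\theta)\big],
\qquad
K(w)=\inf_{u\in\mathcal U}\big\{\|x^*-u\|_\pi^2+\En_w(u)\big\}.
\end{equation}
The three assumptions are in force from here through Section~\ref{sec:design}.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] $K$ is convex and coordinatewise nonincreasing on $\R_+^m$. Moreover $K(w)\le\|x^*-\E x^*\|_\pi^2$, and $K(w)\le\lambda K(\lambda w)$ for $\lambda\ge1$.
\item[(b)] For every design $N$,
\begin{equation}\label{eq:sandwich}
K(N)\le M_N(x^*)\le\tfrac32K(N),
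\end{equation}
and consequently
\[
\tfrac\rho2K(N)\le R^*(N)\le\ETO(N)\le\tfrac{3\beta}2K(N).
\]
\item[(c)] Neither constant in \eqref{eq:sandwich} can be improved, even for $p=d=m=1$.
\end{enumerate}
\end{theorem}

Every square-integrable map is the $x^*$ of some problem, namely $f=\frac12\|x-x^*(\theta)\|^2$. So \eqref{eq:sandwich} is a statement about the Bayes risk of an arbitrary functional. Its two halves come from the next two results.

\begin{lemma}[Cram\'er--Rao Inequality]\label{lem:cr}
For every design $N$ and square-integrable $g:\Theta\to\R^d$, there is $u\in\mathcal U$ with
\[
M_N(g)\ge\|g-u\|_\pi^2+\En_N(u).
\]
\end{lemma}

\begin{theorem}[Reverse Cram\'er--Rao Inequality]\label{thm:reverse}
For every design $N$, every square-integrable $g:\Theta\to\R^d$ and every $u\in\mathcal U$,
\begin{equation}\label{eq:reverse}
M_N(g)\le2\|g-u\|_\pi^2+\En_N(u).
\end{equation}
The constant $2$ cannot be lowered.
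\end{theorem}

To see the link with \eqref{eq:trace}, suppose that $f$ is $C^2$, that $x^*$ is $C^1$ with values in the interior of $\mathbb X$, and that $I_N$ is invertible. Then $Jx^*=-H^{-1}D$, where $H\succeq\rho\,\Id$ is the Hessian in $x$ at the optimum. The proof of Theorem~\ref{thm:main} shows $\ETO(N)\le\beta M_N(x^*)$, so taking $u=g=x^*$ in \eqref{eq:reverse} gives
\[
\ETO(N)\le\frac{\beta}{\rho^2}\,\E\Tr\big(DI_N^{-1}D^\top\big).
\]
For a posterior draw, the trace criterion is thus an upper bound with no remainder. It corresponds to one choice of $u$, and optimizing over $u$ is what makes the bound two-sided.

\section{Evaluating the Bound by Simulation}\label{sec:sim}

Theorem~\ref{thm:main} does not by itself give an algorithm. We can estimate $M_N(x^*)$ by Monte Carlo, but minimizing a function that is merely close to a convex one can take exponentially many evaluations \cite{singer}. We need access to $K$ itself.

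Fix $w\in\R_+^m$ and an integer $k\ge1$ such that $kw$ has integer entries. Generate a random variable $Z_k(w)$ as follows.
\begin{enumerate}
\item Draw $\theta_0\sim\pi$ and, independently, $\tau$ with $\mathbb P(\tau=j)=\frac1{k+1}\big(\frac k{k+1}\big)^j$ for $j\ge0$.
\item For $j=1,\dots,\tau$, simulate fresh data from the design $kw$ at the parameter $\theta_{j-1}$. Draw $\theta_j$ from the posterior given these data alone.
\item Solve the optimization problem twice and return $Z_k(w)=\frac12\|x^*(\theta_0)-x^*(\theta_\tau)\|^2$.
\end{enumerate}

\begin{theorem}\label{thm:sim}
$\displaystyle\frac k{k+1}K(w)\le\E Z_k(w)\le K(w)$.
\end{theorem}

For comparison, $M_N(x^*)$ is half the mean squared change in the decision after one such step with the design $N$. The convex function $K$ is obtained by replacing that step with a geometric number of small steps. Since $\E\tau=k$, a relative bias of $1/k$ costs $k$ posterior draws on average, in any dimension.

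\section{Application to Experimental Design}\label{sec:design}

Given a budget $n\ge1$, our benchmark is the best design followed by the best decision rule:
\[
\OPT=\min\Big\{R^*(N):N\in\mathbb Z_+^m,\ \textstyle\sum_eN_e\le n\Big\}.
\]
Let $K^*$ be the infimum of $K(w)$ over $w\ge0$ with $\sum_ew_e=n$. By Theorem~\ref{thm:main}, $\OPT\ge\frac\rho2K^*$. We solve this convex program and round the solution.

Rounding is easy when $n$ is large compared with $m$. Otherwise most experiments must be omitted, and we need single observations not to be too strong. We say that the experiments have \emph{signal-to-noise ratio at most $s$} if $V$ is $C^2$, $\nabla^2V\succ0$, and $I_e(\theta)\preceq s\nabla^2V(\theta)$ for all $e$ and $\theta$. This restricts one observation and not the whole sample.

\begin{lemma}\label{lem:round}
Let $w\in\R_+^m$ with $\sum_ew_e=n$. In each case below, $\sum_eN_e\le n$ and $\E\,\ETO(N)\le\frac12\gamma\beta K(w)$.
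\begin{enumerate}
\item[(a)] $n>m$, $N_e=\lceil(1-m/n)w_e\rceil$, and $\gamma=3n/(n-m)$.
\item[(b)] The signal-to-noise ratio is at most $s$, $N$ is multinomial with $n$ trials and probabilities $w/n$, and $\gamma=4+2s$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:alg}
Let $\varepsilon\in(0,1]$, and let $B>0$ be a known number with $\E\|x^*-\E x^*\|^4\le B^2$. There is a randomized algorithm that returns $\hat w\ge0$ with $\sum_e\hat w_e=n$ and $\E K(\hat w)\le K^*+\varepsilon B$. It evaluates $x^*$ at $O(m^4/\varepsilon^4)$ points and uses no other information about $f$. In expectation it makes $O(m^6/\varepsilon^7)$ draws from the prior or from posteriors given $O(nm^2/\varepsilon^3)$ simulated observations. In either case of Lemma~\ref{lem:round}, the rounded design $\hat N$ satisfies
\[
\E\,\ETO(\hat N)\le\gamma\kappa\,\OPT+\tfrac12\gamma\beta B\varepsilon .
\]
\end{theorem}

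The ratio $\gamma\kappa$ is at most $6\kappa$ whenever $n\ge2m$ or $s\le1$. If $\mathbb X$ is convex and one uses the posterior mean of $x^*$ as the decision, the bound is halved.

All the posteriors are log-concave, so under the usual oracle assumptions they can be sampled approximately in polynomial time \cite{lovasz}. Approximate draws suffice. By coupling, and because $K\le B$, a total variation error $\delta$ per draw adds to $\E K(\hat w)$ at most $B\delta$ times the expected number of draws.

The dependence on both $\kappa$ and $s$ is necessary, even if the Bayes decision is available for free.

\begin{proposition}\label{prop:hard}
Fix rational $\kappa,s\ge1$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm finds a feasible design with $\E R^*(\hat N)\le\frac{\kappa s}{300}\OPT$ on all explicitly given Gaussian instances with condition number $\kappa$ and signal-to-noise ratio at most $s$.
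\end{proposition}

\begin{remark}[Nonparametric Models]
Let the objective depend on an unknown $\xi$ in any standard Borel space, with Assumption~\ref{as:growth} holding for $x^*(\xi)$. Suppose the experiments depend on $\xi$ only through a vector $\theta$ satisfying Assumptions~\ref{as:prior} and~\ref{as:exp}. A Gaussian process with finitely many candidate noisy linear measurements is an example. Put $g=\E[x^*\mid\theta]$ and $\sigma^2=\E\|x^*-g\|^2$. The Bayes squared error is $\sigma^2+M_N(g)$. In Section~\ref{sec:sim}, draw $\xi$ and $\xi'$ independently from their conditional laws given $\theta_0$ and $\theta_\tau$, and compare $x^*(\xi)$ with $x^*(\xi')$. The mean is then $\sigma^2$ plus the mean for $g$. Hence the bounds of Theorems~\ref{thm:main}, \ref{thm:sim} and~\ref{thm:alg} hold with $K$ replaced by $\sigma^2$ plus the criterion \eqref{eq:K} for $g$.
\end{remark}

\section{Examples}\label{sec:ex}

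\subsection{Normal Parameters and the Choice of What to Drop}

Let $\theta\sim\mathcal N(0,\Id)$, let experiment $i$ observe $\theta_i$ with standard normal noise, and let $f=\frac12\|x-x^*(\theta)\|^2$. Then
\[
K(w)=\inf_u\Big\{\|x^*-u\|_\pi^2+\sum_i\frac{\|\partial_iu\|_\pi^2}{w_i}\Big\},\qquad\text{with }0/0=0.
\]
The trace criterion is infinite if any parameter that affects $x^*$ goes unmeasured. In $K$, setting $w_i=0$ only forces $u$ not to depend on $\theta_i$. By Theorem~\ref{thm:main}, the resulting value is within $3/2$ of the true squared error when $\theta_i$ is dropped.

The difference can be large. Let $p=2$, $n\ge3$ and $x^*=(\theta_1,\,n^{-1/2}\sin(n^2\theta_2))$. The trace criterion is $1/N_1+c/N_2$ with $c\ge n^3/2$, so its best design is $(1,n-1)$. That design has regret at least $1/4$ under every rule. Dropping $\theta_2$ gives $R^*(n,0)\le1/n$, and $u=(\theta_1,0)$ shows that $K(n,0)\le2/n$.

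The regret itself need not be convex. For $x^*=\theta_1\theta_2\theta_3$, the design $(j,j,j)$ has squared error $1-(j/(j+1))^3$, which equals $1,\frac78,\frac{19}{27}$ at $j=0,1,2$. No single observation has any value here, so a greedy rule has nothing to start from.

The choice of estimate also matters. Take $x^*=\|\theta\|^2/\sqrt p$ and one observation per coordinate. Plugging in the posterior mean or the maximum likelihood estimate gives a bias of magnitude at least $\sqrt p/2$, hence regret at least $p/8$. A posterior draw has regret at most $\Var x^*=2$.

\subsection{Pricing and Pandemic Control}

In the pricing example of \cite{tan}, a customer buys at price $x$ with probability $1/(1+e^{\theta_0+\theta_1x})$. The trial prices are $0,\dots,9$, and the prior is normal with covariance $0.01\,\Id$. Assumptions~\ref{as:prior} and~\ref{as:exp} hold, with signal-to-noise ratio at most $(1+81)/400=0.205$.

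Truncate the prior to a bounded convex set on which $\theta_1$ is positive and bounded away from zero. Restrict prices to a compact interval of positive numbers with every optimal price in its interior. Log-revenue has a strictly negative second derivative in $x$, so the maximum is unique and nondegenerate. Assumption~\ref{as:growth} follows by compactness, and Theorem~\ref{thm:alg} applies with $\gamma=4.41$ at every budget.

In the pandemic example of \cite{tan}, contact rates have independent gamma priors and are observed with lognormal noise. In terms of log contact rates, the prior is log-concave and the observations are Gaussian. So \eqref{eq:sandwich} and Theorem~\ref{thm:sim} apply to the squared error of the testing allocation, although it is constrained and need not be smooth in $\theta$. We have not verified Assumption~\ref{as:growth} for the simulated number of infections.

\subsection{Selecting the Best Alternative}

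Suppose $\theta$ determines, by any rule, which of $d$ alternatives is best. Identify the alternatives with the standard basis vectors. Then $\frac12\|x-x^*(\theta)\|^2$ is the indicator of a wrong selection, so $\rho=\beta=1$. At every design, the smallest achievable probability of a wrong selection lies between $\frac12K(N)$ and $\frac32K(N)$. Here $Z_k$ only records whether two solver outputs differ, and we may take $B=2$. The alternatives can therefore be exponentially many paths or matchings.

\subsection{A Prior That Is Not Log-Concave}

Without Assumption~\ref{as:prior}, there may be no convex function within a constant factor of the squared error. Let $\theta$ be uniform on $\{\pm1\}^p$, let the only experiment observe $\mathcal N(\theta,\Id)$, and let $x^*=\prod_i\theta_i$. Then $M_n=1-(1-\mu_n)^p$, where $\mu_n$ is the squared error for one coordinate. It lies between $2\Phi(-\sqrt n)$ and $4\Phi(-\sqrt n)$, where $\Phi$ is the normal distribution function, so $\mu_n=e^{-n/2+o(n)}$. Fix $\delta>0$ and take $p=\lceil e^{(1+\delta)n/2}\rceil$. Then $M_0=1$, $M_n\to1$ and $M_{\lceil(1+2\delta)n\rceil}\to0$. Every convex minorant is therefore at most $2\delta+o(1)$ at $n$.

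\section{Conclusion}\label{sec:conc}

For log-concave priors and exponential family data, one convex function of the design determines the Bayes squared error of any decision map up to the sharp factor $3/2$. It can be minimized with a posterior sampler and an unmodified solver. Under quadratic growth, this yields designs for which estimate-then-optimize is within a constant factor of the fully Bayesian optimum.

Several questions remain. We do not compare with adaptive designs. Assumption~\ref{as:growth} excludes the opportunity cost of a linear program, although it includes the probability of choosing a wrong vertex. Finally, the exponents in Theorem~\ref{thm:alg} come from a simple finite-difference scheme, and a practical implementation would need better gradient estimates.

\begin{thebibliography}{99}\small
\bibitem{benhaim} Z. Ben-Haim and Y. C. Eldar. A lower bound on the Bayesian MSE based on the optimal bias function. \emph{IEEE Trans. Inform. Theory}, 55, 2009.
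\bibitem{bl} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 22, 1976.
\bibitem{chaloner} K. Chaloner and I. Verdinelli. Bayesian experimental design: a review. \emph{Statist. Sci.}, 10, 1995.
\bibitem{chamon} L. F. O. Chamon and A. Ribeiro. Approximate supermodularity bounds for experimental design. \emph{NeurIPS}, 2017.
\bibitem{derezinski} M. Derezi\'nski, F. Liang and M. W. Mahoney. Bayesian experimental design using regularized determinantal point processes. \emph{AISTATS}, 2020.
\bibitem{diaconis} P. Diaconis, K. Khare and L. Saloff-Coste. Gibbs sampling, exponential families and orthogonal polynomials. \emph{Statist. Sci.}, 23, 2008.
\bibitem{doumbouya} M. Doumbouya, A. Vidard and O. Zahm. Certified Bayesian optimal experimental design: from expected information gain to signal-to-noise ratio. arXiv:2609.32282, 2026.
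\bibitem{feige} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45, 1998.
\bibitem{flaxman} A. Flaxman, A. Kalai and H. B. McMahan. Online convex optimization in the bandit setting. \emph{SODA}, 2005.
\bibitem{frazier} P. Frazier and W. Powell. Paradoxes in learning and the marginal value of information. \emph{Decision Analysis}, 7, 2010.
\bibitem{higbee} S. D. Higbee. Experimental design for policy choice. arXiv:2609.10971, 2026.
\bibitem{klartag} B. Klartag and O. Ordentlich. The strong data processing inequality under the heat flow. arXiv:2406.03427, 2024.
\bibitem{km} A. V. Kolesnikov and E. Milman. Brascamp--Lieb-type inequalities on weighted Riemannian manifolds with boundary. \emph{J. Geom. Anal.}, 27, 2017.
\bibitem{lovasz} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30, 2007.
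\bibitem{neuberger} J. N. Neuberger, A. Alexanderian and B. van Bloemen Waanders. Goal oriented optimal design of infinite-dimensional Bayesian inverse problems using quadratic approximations. arXiv:2411.07532, 2024.
\bibitem{nikolov} A. Nikolov, M. Singh and U. Tantipongpipat. Proportional volume sampling and approximation algorithms for A-optimal design. \emph{SODA}, 2019.
\bibitem{pukelsheim} F. Pukelsheim. \emph{Optimal Design of Experiments}. SIAM, 2006.
\bibitem{radner} R. Radner and J. Stiglitz. A nonconcavity in the value of information. In \emph{Bayesian Models in Economic Theory}, 1984.
\bibitem{rossa} T. Rossa, A. Phillips and T. Rainforth. Action-BED: task-driven Bayesian experimental design with singly intractable objectives. arXiv:2606.23662, 2026.
\bibitem{singer} Y. Singer and J. Vondr\'ak. Information-theoretic lower bounds for convex optimization with erroneous oracles. \emph{NeurIPS}, 2015.
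\bibitem{tan} S. Tan and P. Frazier. Regret bounds and experimental design for estimate-then-optimize. arXiv:2210.15576, 2022.
\bibitem{taylor} M. E. Taylor. \emph{Partial Differential Equations I}. Springer, second edition, 2011.
\bibitem{thompson} W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika}, 25, 1933.
\bibitem{wagenmaker} A. Wagenmaker, M. Simchowitz and K. Jamieson. Task-optimal exploration in linear dynamical systems. \emph{ICML}, 2021.
\bibitem{wan} B. Wan, M. Liu, P. Grigas and Z.-J. M. Shen. Decision-focused sequential experimental design: a directional uncertainty-guided approach. arXiv:2602.05340, 2026.
\bibitem{young} T. Y. Young and R. A. Westerberg. Error bounds for stochastic estimation of signal parameters. \emph{IEEE Trans. Inform. Theory}, 17, 1971.
\bibitem{zahm} O. Zahm, P. Constantine, C. Prieur and Y. Marzouk. Gradient-based dimension reduction of multivariate vector-valued functions. \emph{SIAM J. Sci. Comput.}, 42, 2020.
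\bibitem{zhong} S. Zhong, W. Shen, T. Catanach and X. Huan. Goal-oriented Bayesian optimal experimental design for nonlinear models using Markov chain Monte Carlo. arXiv:2403.18072, 2024.
\end{thebibliography}

\appendix
\section{Proofs}

For a design $N$, let $T\in\R^p$ be the sum of the statistics $T_e(y)$ over all observations. It is sufficient. Its law given $\theta$ is $e^{\theta^\top t-A(\theta)}\nu(dt)$, where $A=\sum_eN_eA_e$ and $\nu$ is finite on bounded sets. Its mean is $\nabla A$ and its covariance is $I=I_N=\nabla^2A$.

We often use that $\sqrt{M_N(\cdot)}$ is a seminorm bounded by $\|\cdot\|_\pi$. Lemma~\ref{lem:cr} and Theorem~\ref{thm:reverse} are sums over the coordinates of $g$, so we prove them for $d=1$.

\subsection{Proof of Lemma~\ref{lem:cr}}
\begin{proof}
Let $\hat g(T)=\E[g\mid T]$. The set of $\theta\in\Theta$ at which $\int\hat g(t)^2e^{\theta^\top t}\nu(dt)$ is finite is convex and has full measure, so it is all of $\Theta$. Hence $u(\theta)=\E[\hat g(T)\mid\theta]$ is a ratio of Laplace transforms that converge on $\Theta$. It is smooth, with $\nabla u=\operatorname{Cov}(T,\hat g(T)\mid\theta)$, and it is square-integrable by Jensen's inequality.

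For each $z$, expanding $\Var(\hat g(T)-z^\top T\mid\theta)\ge0$ gives $\Var(\hat g(T)\mid\theta)\ge2z^\top\nabla u-z^\top Iz$. Therefore
\[
\E\big[(\hat g(T)-g(\theta))^2\mid\theta\big]\ge(g-u)^2+\nabla u^\top I^{-1}\nabla u .
\]
Averaging over $\theta$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reverse}}

We first recall the Bochner--Reilly identity. Let $\Omega$ be a bounded convex domain with smooth boundary and outer unit normal $\mathbf n$. Its second fundamental form $\II(F)=F^\top\partial_F\mathbf n$ is a nonnegative quadratic form on tangent vectors. For a vector field $F$ and a smooth function $W$, write $(JF)_{ij}=\partial_jF_i$ and $\delta F=-e^W\dv(e^{-W}F)$. If $F$ is smooth on $\overline\Omega$ and $\mathbf n^\top F=0$ on $\partial\Omega$, then
\begin{equation}\label{eq:bochner}
\int_\Omega(\delta F)^2e^{-W}=\int_\Omega\Big(F^\top\nabla^2W\,F+\Tr\big[(JF)^2\big]\Big)e^{-W}+\int_{\partial\Omega}\II(F)\,e^{-W}.
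\end{equation}
Indeed, the left side equals $\int_\Omega F^\top\nabla(\delta F)e^{-W}$ by integration by parts, and differentiation gives
\[
F^\top\nabla(\delta F)=F^\top\nabla^2W\,F+\Tr[(JF)^2]+\delta\big((JF)F\big).
\]
The last term integrates to $-\int_{\partial\Omega}\mathbf n^\top(JF)F\,e^{-W}$. Differentiating $\mathbf n^\top F=0$ along the tangent vector $F$ gives $-\mathbf n^\top(JF)F=\II(F)$.

\begin{proof}[Proof of the theorem]
Steps 1--3 treat a regular case. In it, the prior density $\pi=e^{-V}$ lives on a domain $\Omega$ as above, $V$ and $g$ are smooth on $\overline\Omega$, $u\in C^1(\overline\Omega)$, $\nu$ has finite support, and $I\succ0$ on $\overline\Omega$. Step 4 removes these restrictions. Write $M=M_N(g)$.

\medskip\noindent\emph{Step 1: a vector field for each outcome.}
For $t$ in the support of $\nu$, put $\ell_t(\theta)=\mathbb P(T=t\mid\theta)$, $S_t=t-\nabla A$ and $c_t=\E[g\mid T=t]$. Then
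\[
\nabla\ell_t=\ell_tS_t,\qquad\sum_t\ell_t=1,\qquad\sum_t\ell_tS_t=0,\qquad\sum_t\ell_tS_tS_t^\top=I .
\]
Consider the conormal boundary value problem
\[
-\dv\big(\pi\ell_t\,I^{-1}\nabla\psi_t\big)=\pi\ell_t\,(g-c_t)\ \text{ in }\Omega,\qquad\mathbf n^\top I^{-1}\nabla\psi_t=0\ \text{ on }\partial\Omega .
\]
It is uniformly elliptic, its data are smooth, and its right side has integral zero. By the Lax--Milgram theorem and elliptic regularity \cite[Chapter 5]{taylor}, it has a solution $\psi_t\in C^\infty(\overline\Omega)$. Define
\[
F_t=I^{-1}\nabla\psi_t,\qquad F=\sum_t\ell_tF_t,\qquad\phi=g-\sum_t\ell_tc_t .
\]
These vector fields are tangent to $\partial\Omega$, and summing the equations gives $-\dv(\pi F)=\pi\phi$. Hence
\begin{equation}\label{eq:dual}
\E[g\phi]=\E[g\,(g-c_T)]=M,\qquad\E[u\phi]=\E[\nabla u^\top F].
\end{equation}

\medskip\noindent\emph{Step 2: a pointwise inequality.}
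Differentiating $IF_t=\nabla\psi_t$ and using $I=\nabla^2A$ gives
\[
(I\,JF_t)_{ij}=\partial_i\partial_j\psi_t-\sum_k(\partial_i\partial_j\partial_kA)\,(F_t)_k .
\]
This is symmetric in $i$ and $j$. So $Q_t=I^{1/2}(JF_t)I^{-1/2}$ is symmetric, and $\Tr[(JF_t)^2]=\|Q_t\|_{\mathrm F}^2$ in the Frobenius norm.

Next, $JF=\sum_t\ell_tJF_t+\sum_t\ell_t(F_t-F)S_t^\top$, because $\sum_t\ell_tS_t=0$. Therefore
\[
I^{1/2}(JF)I^{-1/2}=\sum_t\ell_tQ_t+C,\qquad C=\sum_t\ell_t\,\big[I^{1/2}(F_t-F)\big]\big[I^{-1/2}S_t\big]^\top .
\]
For fixed $\theta$, the coordinates of $t\mapsto I^{-1/2}S_t$ are orthonormal with respect to the weights $\ell_t$. Bessel's inequality, applied to each row of $C$, gives
\[
\|C\|_{\mathrm F}^2\le\sum_t\ell_t\|I^{1/2}(F_t-F)\|^2=\sum_t\ell_tF_t^\top IF_t-F^\top IF .
\]
For any square matrix $X$, the number $\Tr[X^2]$ is invariant under similarity and is at most $\|X\|_{\mathrm F}^2$. It follows that $\Tr[(JF)^2]\le2\sum_t\ell_t\|Q_t\|_{\mathrm F}^2+2\|C\|_{\mathrm F}^2$, and so
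\begin{equation}\label{eq:pointwise}
F^\top IF+\tfrac12\Tr[(JF)^2]\le\sum_t\ell_t\Big(F_t^\top IF_t+\Tr[(JF_t)^2]\Big).
\end{equation}

\medskip\noindent\emph{Step 3: integration.}
Put $\Gamma=\E[F^\top\nabla^2V\,F]+\int_{\partial\Omega}\II(F)\pi$, which is nonnegative. Applying \eqref{eq:bochner} to $F$ with $e^{-W}=\pi$ gives
\[
\E\phi^2=\E\Tr[(JF)^2]+\Gamma .
\]
Now apply \eqref{eq:bochner} to $F_t$ with $e^{-W}=\pi\ell_t$, for which $\delta F_t=g-c_t$ and $\nabla^2W=\nabla^2V+I$. Sum over $t$. The left sides add up to $M$. The terms involving $\nabla^2V$ and $\II$ add up to at least $\Gamma$, by Jensen's inequality for these nonnegative quadratic forms. Using \eqref{eq:pointwise} for the remaining terms,
\begin{equation}\label{eq:energy}
M\ge\E[F^\top IF]+\tfrac12\E\Tr[(JF)^2]+\Gamma\ge\E[F^\top IF]+\tfrac12\E\phi^2 .
\end{equation}
By \eqref{eq:dual}, Young's inequality and \eqref{eq:energy},
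\begin{align*}
2M&=2\E[(g-u)\phi]+2\E[\nabla u^\top F]\\
&\le2\|g-u\|_\pi^2+\tfrac12\E\phi^2+\En_N(u)+\E[F^\top IF]\\
&\le2\|g-u\|_\pi^2+\En_N(u)+M .
\end{align*}
This proves \eqref{eq:reverse} in the regular case.

\medskip\noindent\emph{Step 4: reduction to the regular case.}
In general,
\begin{equation}\label{eq:rep}
M=\int\Big[\inf_{c\in\R}\int_\Theta(g-c)^2e^{\theta^\top t-A(\theta)-V(\theta)}\,d\theta\Big]\nu(dt).
\end{equation}
With this expression, both sides of \eqref{eq:reverse} are homogeneous in $e^{-V}$, so the normalization of the prior is irrelevant. We make four reductions in turn.

(i) Exhaust $\Theta$ by increasing bounded convex domains with smooth boundary and closure inside $\Theta$. Restricting the integrals to such a domain does not increase the right side of \eqref{eq:reverse}. For $\nu$-almost every $t$, the function $1+g^2$ is integrable against the weight in \eqref{eq:rep}, so the restricted bracket converges to the full one. By Fatou's lemma it suffices to treat one such domain $\Omega$. On it, $u\in C^1(\overline\Omega)$.

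(ii) Mollifications of $V$ are smooth and convex near $\overline\Omega$ and converge uniformly there. They change both sides by factors tending to $1$. Both sides are also continuous in $g\in L^2$. So we may take $V$ and $g$ smooth.

(iii) Add an observation $\sigma\in\{\pm1\}^p$, independent of $T$ given $\theta$, with law proportional to $e^{\epsilon\theta^\top\sigma}$. The new model has the same form, with statistic $T+\epsilon\sigma$. Its information is larger by a positive definite matrix, so the right side of \eqref{eq:reverse} does not increase. Uniformly on $\overline\Omega$, each value of $\sigma$ has probability $2^{-p}(1+O(\epsilon))$. By the analogue of \eqref{eq:rep} for the pair $(T,\sigma)$, the new value of $M$ is at least $(1-O(\epsilon))$ times the old one. So we may assume $I\succ0$ on $\overline\Omega$.

(iv) Restrict $\nu$ to $\{\|t\|\le j\}$ and push it forward by rounding to $j^{-1}\mathbb Z^p$. The resulting measure has finite support. Let $A^{(j)}$ be its log-Laplace transform. The set $\overline\Omega$ lies in the interior of a polytope with vertices in $\Theta$, so $(1+\|t\|^2)\sup_{\theta\in\overline\Omega}e^{\theta^\top t}$ is $\nu$-integrable. By dominated convergence, $A^{(j)}\to A$ in $C^2(\overline\Omega)$. Thus $\nabla^2A^{(j)}\succ0$ for large $j$, and the right sides of \eqref{eq:reverse} converge. For $\|t\|\le j$, the weight in \eqref{eq:rep} changes by a factor that tends to $1$ uniformly in $t$ and $\theta$. By monotone convergence, the left sides converge as well.

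This proves \eqref{eq:reverse}. That the constant $2$ cannot be lowered is shown at the end of the next proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
(a) For each $\theta$ and $j$, the quantity $\sup_z(2z^\top\nabla u_j-z^\top I_wz)$ is a supremum of linear functions of $(u,w)$. So the objective in \eqref{eq:K} is jointly convex, and its infimum over $u$ is convex in $w$. Monotonicity follows from $I_e\succeq0$. The constant map $u=\E x^*$ gives the upper bound. The scaling inequality follows from $\En_{\lambda w}=\En_w/\lambda$.

(b) The lower bound in \eqref{eq:sandwich} is Lemma~\ref{lem:cr}. For the upper bound, fix $u\in\mathcal U$ and put $h=(x^*+u)/2$. By the triangle inequality, the bound $(a+b)^2\le3a^2+\frac32b^2$, and Theorem~\ref{thm:reverse},
\begin{align*}
M_N(x^*)&\le3\|x^*-h\|_\pi^2+\tfrac32M_N(h)\\
&\le3\|x^*-h\|_\pi^2+3\|h-u\|_\pi^2+\tfrac32\En_N(u)
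=\tfrac32\big(\|x^*-u\|_\pi^2+\En_N(u)\big).
\end{align*}
Taking the infimum gives \eqref{eq:sandwich}.

By Assumption~\ref{as:growth}, every rule has regret at least $\frac\rho2M_N(x^*)$. Given the data, $\theta$ and $\hat\theta$ are independent and identically distributed. Hence
\begin{equation}\label{eq:eto}
\ETO(N)\le\tfrac\beta2\E\|x^*(\hat\theta)-x^*(\theta)\|^2=\beta M_N(x^*),
\end{equation}
and the regret bounds follow.

(c) If $\En_N(g)=\lambda\Var g$, then optimizing over $u=\E g+r(g-\E g)$ with $r\in\R$ gives, for every $c>0$,
\begin{equation}\label{eq:shrink}
\inf_u\big\{c\|g-u\|_\pi^2+\En_N(u)\big\}\le\frac{c\lambda}{c+\lambda}\Var g .
\end{equation}
Take $\theta\sim\mathcal N(0,1)$, one observation from $\mathcal N(\theta,1)$, and $x^*=\theta$. Then $\lambda=1$ and $M_N=\frac12$. For any smooth $u$ of finite energy, the Gaussian Poincar\'e inequality gives $\En_N(u)\ge\Var u$. So $\|x^*-u\|_\pi^2+\En_N(u)\ge\Var(x^*-u)+\Var u\ge\frac12$, and $K=M_N$.

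For the upper constant, observe one Bernoulli variable with mean $q=1/(1+e^{-\theta})$, and let $q\sim\mathrm{Beta}(a,a)$. The density of $\theta$ is proportional to $q^a(1-q)^a$, which is log-concave. Let $x^*=g=q(1-q)$. By symmetry, the two outcomes give the same posterior mean of $g$, so $M_N(g)=\Var g$. Here $I=g$ and $(g')^2=g^2(1-4g)$. The beta moments are
\[
\E g=\frac a{2(2a+1)},\qquad\E g^2=\frac{a+1}{2(2a+3)}\,\E g .
\]
Therefore
\[
\En_N(g)=\E[g-4g^2]=\frac{\E g}{2a+3},\qquad\Var g=\frac{\E g}{2(2a+1)(2a+3)},
\]
so $\lambda=2+4a$. By \eqref{eq:shrink} with $c=1$, we get $M_N/K\ge(3+4a)/(2+4a)$, which tends to $3/2$ as $a\to0$.

Finally, if \eqref{eq:reverse} held with $c$ in place of $2$, then \eqref{eq:shrink} would give $c\lambda\ge c+\lambda$ for all $\lambda>2$. This forces $c\ge2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sim}}
\begin{proof}
Write $g=x^*$. The chain $(\theta_j)$ is stationary, with transition operator $Ph=\E[\,\E[h\mid Y_{kw}]\mid\theta\,]$ on $L^2(\pi;\R^d)$. This operator is self-adjoint with spectrum in $[0,1]$, and $M_{kw}(h)=\langle h,(1-P)h\rangle_\pi$. Summing the geometric series gives $\E P^\tau=(1+k(1-P))^{-1}$. Hence
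\begin{equation}\label{eq:resolvent}
\E Z_k(w)=\|g\|_\pi^2-\big\langle g,(1+k(1-P))^{-1}g\big\rangle_\pi=\min_{h\in L^2}\big\{\|g-h\|_\pi^2+kM_{kw}(h)\big\},
\end{equation}
where the last equality follows by completing the square.

For $u\in\mathcal U$, Theorem~\ref{thm:reverse} gives $kM_{kw}(u)\le k\En_{kw}(u)=\En_w(u)$. Taking $h=u$ in \eqref{eq:resolvent} proves $\E Z_k(w)\le K(w)$.

Conversely, let $h$ attain the minimum. Lemma~\ref{lem:cr} gives $u\in\mathcal U$ with $k\|h-u\|_\pi^2+\En_w(u)\le kM_{kw}(h)$. Then
\[
K(w)\le\big(1+\tfrac1k\big)\|g-h\|_\pi^2+(1+k)\|h-u\|_\pi^2+\En_w(u)\le\big(1+\tfrac1k\big)\E Z_k(w).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}
\begin{proof}
(a) The design has size at most $(n-m)+m$ and dominates $(1-m/n)w$. Theorem~\ref{thm:main}(a) gives $K(N)\le\frac n{n-m}K(w)$, and Theorem~\ref{thm:main}(b) gives the claim.

(b) We use the Brascamp--Lieb inequality \cite{bl}. It states that if $e^{-W}$ is a probability density on an open convex set, with $W\in C^2$ and $\nabla^2W\succ0$, then $\Var u\le\E[\nabla u^\top(\nabla^2W)^{-1}\nabla u]$ for square-integrable $C^1$ functions $u$. Put $\Lambda=\nabla^2V$. Every posterior under the design $N$ has $\nabla^2W=\Lambda+I_N$. Averaging over the data gives, for $u\in\mathcal U$,
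\begin{equation}\label{eq:bl}
M_N(u)\le\sum_j\E\big[\nabla u_j^\top(\Lambda+I_N)^{-1}\nabla u_j\big].
\end{equation}

Fix $\theta$ and a vector $v=I_wz$, so that $v^\top I_w^{-1}v=z^\top I_wz$. Splitting $v=(v-I_Nz)+I_Nz$ in the variational formula for the inverse gives
\[
v^\top(\Lambda+I_N)^{-1}v\le(v-I_Nz)^\top\Lambda^{-1}(v-I_Nz)+z^\top I_Nz .
\]
The vector $I_Nz$ is a sum of $n$ independent terms and has mean $v$. So the expectation over $N$ of the first term on the right is at most
\[
\sum_ew_e\,z^\top I_e\Lambda^{-1}I_ez\le s\,z^\top I_wz .
\]
The second term has expectation $z^\top I_wz$. If $\En_w(u)$ is finite, then almost surely each $\nabla u_j$ has the form $I_wz$. So \eqref{eq:bl} gives $\E M_N(u)\le(1+s)\En_w(u)$. By the triangle inequality,
\[
\E M_N(x^*)\le(2+s)\|x^*-u\|_\pi^2+\frac{2+s}{1+s}\,\E M_N(u)\le(2+s)\big(\|x^*-u\|_\pi^2+\En_w(u)\big).
\]
Take the infimum over $u$ and apply \eqref{eq:eto}.
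\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}
\begin{proof}
Let $\Delta$ be the probability simplex in $\R^m$, and put $G(q)=K(nq)$. By Theorem~\ref{thm:main}(a), $0\le G\le B$. Set
\[
\eta=\frac\varepsilon{6m},\qquad k=\Big\lceil\frac{12}{\varepsilon\eta^2}\Big\rceil,\qquad L=\Big\lceil\frac{72m}{\varepsilon^2\eta^2}\Big\rceil,\qquad\alpha=\frac\eta{B\sqrt{8mL}} .
\]

\noindent\emph{Smoothing.}
Let $U$ be uniform on $[1,2]^m$, and let $U^{e,a}$ be $U$ with its $e$th coordinate replaced by $a$. The function $\bar G(q)=\E G(q+\eta U)$ is convex. Since $G$ is continuous on the open orthant, $\bar G$ is continuously differentiable near $\Delta$, with
\[
\partial_e\bar G(q)=\eta^{-1}\,\E\big[G(q+\eta U^{e,2})-G(q+\eta U^{e,1})\big].
\]
By monotonicity, $G(q+2\eta\mathbf 1)\le\bar G(q)\le G(q)$ on $\Delta$.

\medskip\noindent\emph{Gradient estimates.}
For $v\ge\eta\mathbf 1$, let $Z(v)$ be a fresh copy of $Z_k(w)$ with $w=\lceil knv\rceil/k$, rounded coordinatewise. Then $nv\le w\le(1+1/(k\eta))\,nv$. Theorems~\ref{thm:main}(a) and~\ref{thm:sim} give
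\[
G(v)-\frac{2B}{k\eta}\le\E Z(v)\le G(v).
\]
Also $0\le Z(v)\le\|x^*(\theta_0)-\E x^*\|^2+\|x^*(\theta_\tau)-\E x^*\|^2$. Both $\theta_0$ and $\theta_\tau$ have law $\pi$, so $\E Z(v)^2\le4B^2$. Define the vector $\zeta(q)$ by
\[
\zeta_e(q)=\eta^{-1}\big[Z(q+\eta U^{e,2})-Z(q+\eta U^{e,1})\big].
\]
Then $\|\E\zeta(q)-\nabla\bar G(q)\|_\infty\le2B/(k\eta^2)$ and $\E\|\zeta(q)\|^2\le8mB^2/\eta^2$.

\medskip\noindent\emph{The algorithm.}
Start from $q_1=\mathbf 1/m$. Let $q_{i+1}$ be the Euclidean projection of $q_i-\alpha\zeta(q_i)$ onto $\Delta$, with fresh randomness at each step. Put $\bar q=\frac1L\sum_{i=1}^Lq_i$ and return
\[
\hat w=n\,\frac{\bar q+2\eta\mathbf 1}{1+2m\eta}.
\]

\noindent\emph{Analysis.}
For any $q\in\Delta$,
\[
\|q_{i+1}-q\|^2\le\|q_i-q\|^2-2\alpha\,\zeta(q_i)^\top(q_i-q)+\alpha^2\|\zeta(q_i)\|^2 .
\]
Take expectations and sum over $i$. Using $\|q_1-q\|\le1$, $\|q_i-q\|_1\le2$ and the convexity of $\bar G$,
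\[
\E\bar G(\bar q)-\bar G(q)\le\frac1{2\alpha L}+\frac{4\alpha mB^2}{\eta^2}+\frac{4B}{k\eta^2}
=\frac B\eta\sqrt{\frac{8m}L}+\frac{4B}{k\eta^2}\le\frac{2\varepsilon B}3 .
\]
By the scaling inequality,
\[
K(\hat w)\le(1+2m\eta)\,G(\bar q+2\eta\mathbf 1)\le\bar G(\bar q)+\varepsilon B/3 .
\]
Since $\bar G(q)\le G(q)$ and $q$ was arbitrary, $\E K(\hat w)\le K^*+\varepsilon B$. The regret bound follows from Lemma~\ref{lem:round} and $K^*\le2\,\OPT/\rho$.

The algorithm generates $2mL=O(m^4/\varepsilon^4)$ copies of $Z$. Each takes two solver calls and, in expectation, $k+1=O(m^2/\varepsilon^3)$ draws. Each simulated data set has at most $kn(1+2m\eta)+m$ observations.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hard}}
\begin{proof}
We use the following result of Feige \cite[proof of Theorem 5.3]{feige}. Given sets $S_1,\dots,S_m$, each of size $b$, in a ground set of size $nb$, it is NP-hard to distinguish two cases. In the first, some $n$ of the sets partition the ground set. In the second, any $n$ of them cover at most a fraction $2/3$ of it.

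Let $d=\lceil\kappa\rceil$, and let $\theta$ be a $d\times nb$ matrix of independent standard normals. Experiment $e$ observes $\theta\mathbf 1_{S_e}$ with noise $\mathcal N(0,(b/s)\Id)$, so the signal-to-noise ratio is $s$. Put $x^*=\theta\mathbf 1$, $t_0^2=dnb/(1+s)$, and
\[
f(x,\theta)=\tfrac12\|x-x^*\|^2+\tfrac{\kappa-1}2\big(\|x-x^*\|-t_0\big)_+^2 .
\]
Assumption~\ref{as:growth} holds with $\rho=1$ and $\beta=\kappa$.

Under a design $N$, the posterior of $x^*$ is normal with covariance $(\mu t_0^2/d)\Id$, where
\[
\mu=(1+s)\,c^\top\Big(\Id+\frac sb\sum_eN_e\mathbf 1_{S_e}\mathbf 1_{S_e}^\top\Big)^{-1}c,\qquad c=\frac{\mathbf 1}{\sqrt{nb}} .
\]
By convexity and symmetry, the posterior mean is the Bayes decision. Let $\chi\ge0$ be such that $d\chi^2$ is chi-squared with $d$ degrees of freedom. Then
\[
R^*(N)=\tfrac12t_0^2\Big(\mu+(\kappa-1)\,\E(\sqrt\mu\,\chi-1)_+^2\Big).
\]

A partition has $\mu=1$. Since $\E(\chi-1)_+^2\le\frac14\E(\chi^2-1)^2=1/(2d)$, its regret is at most $\frac34t_0^2$.

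Now let $N$ be a feasible design whose sets cover a fraction $r$ of the ground set. In the variational formula for the inverse, take $z=c/(1+s)$ on covered elements and $z=c$ elsewhere. This gives
\[
\mu\ge1+\frac{(1-r)s^2}{1+s}.
\]
If $r\le2/3$, then $\mu\ge1+s/6$, and so $(\sqrt\mu-1)^2\ge(s/6)^2/(4(1+s/6))\ge s/168$. Minkowski's inequality gives $\E(\sqrt\mu\chi-1)_+^2\ge(\sqrt\mu-1)^2$. Hence
\[
R^*(N)\ge\tfrac12t_0^2\,\kappa\,(\sqrt\mu-1)^2\ge\frac{\kappa s}{252}\cdot\frac34t_0^2 .
\]

Suppose an algorithm had the stated guarantee. In the first case, Markov's inequality shows that it covers more than $2/3$ of the ground set with probability at least $1-252/300$. In the second case it never does. This would give $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

On these instances $\OPT\ge t_0^2/2$, and one may take $B=\sqrt3\,dnb$. The additive term in Theorem~\ref{thm:alg} is therefore at most $\OPT$ for a constant $\varepsilon$ depending only on $\kappa$ and $s$. So the upper and lower bounds on the approximation ratio agree up to a universal constant.

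\end{document}
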